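\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\X}{\mathbb X}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\AF}{\mathcal A_{\Fcal}}
\newcommand{\Abar}{\overline{\AF}}
\newcommand{\RF}{\mathcal R_{\Fcal}}
\newcommand{\Hode}{\mathcal H_{\mathrm{ode}}}
\newcommand{\sG}{\mathscr G}
\newcommand{\sS}{\mathscr S}
\newcommand{\fg}{\mathfrak g}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{{\bm x}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\p}{{\bm p}}
\newcommand{\f}{{\bm f}}
\newcommand{\g}{{\bm g}}
\newcommand{\bv}{{\bm v}}
\newcommand{\flow}{{\bm\phi}}
\newcommand{\bphi}{{\bm\varphi}}
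\newcommand{\bpsi}{{\bm\psi}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Uniform Approximation of Invariant and Equivariant Functions by Dynamical Systems: Necessary and Sufficient Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider control systems that can apply an arbitrary common deformation to all coordinates, or tokens, of their state, and we determine exactly which flows they approximate uniformly on compact sets. The only obstruction is that two coordinates, of one input or of two, may agree under every control. The vector fields need only be locally Lipschitz, and no state variables are added. For every permutation group, this gives necessary and sufficient conditions for the uniform approximation of equivariant flows and, with one skip connection, of all continuous invariant functions. It also turns the $L^p$ theorem of Li, Lin and Shen into an equivalence, without transitivity and without the symmetric well function. As applications, we identify the smooth diffeomorphisms that are uniform limits of one-channel convolutional flows and of transformer flows.
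\end{abstract}

\tableofcontents

\section{Introduction}

Many learning problems are unchanged when the input indices are permuted in certain ways. Images can be shifted, and the atoms of a crystal can be listed in any order. Deep networks respect such symmetries by composing equivariant layers. Weight sharing makes each layer very restricted, so it is natural to ask how much of this restriction is removed by depth alone.

When a residual network is idealized as a control system \cite{E,LLS19}, this becomes a question about flow maps. Li, Lin and Shen \cite{LLS} gave sufficient conditions under which such flows approximate, in $L^p$, all functions invariant under a transitive permutation group. Later work reached small convolution kernels \cite{LLSconv}, and arbitrary permutation groups acting on tokens of dimension at least two \cite{CLSL}. Interpolation of finite data is known for generic equivariant systems \cite{AL} and for self-attention \cite{MB}. None of these results controls the error at every input. The $L^p$ arguments discard the gaps between the cubes of a grid, as well as all inputs with a repeated token, although most digital images are of this kind.

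Uniform results are known in two neighboring settings. Without symmetry, Cai and Tai \cite{CT} characterized the nonlinear fields which, together with affine controls, approximate all orientation-preserving diffeomorphisms. With symmetry but an unbounded number of channels, Pacini et al.\ \cite{Pacini} proved universality up to a separation constraint.

In this paper we treat the uniform problem with symmetry and with a fixed state dimension. Our main result, Theorem~\ref{thm:closure}, is a theorem of Stone--Weierstrass type for flows. Suppose that a system can deform all tokens by a common map. Then it approximates the flow of a vector field if and only if that field gives equal velocities to tokens which the system cannot tell apart. Two consequences improve the main theorem of \cite{LLS}. Theorem~\ref{thm:uniform} gives exact criteria in the uniform norm. Theorem~\ref{thm:lp} gives an exact criterion in the original $L^p$ setting, under fewer assumptions. Both hold for every permutation group.

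Section~\ref{sec:prelim} fixes notation and recalls the theorem of \cite{LLS}. The results and their applications are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Two routine lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We use the following conventions.
\begin{enumerate}
\item The state space is $\X=(\R^d)^n$, with $d\ge1$ and $n\ge2$. A point $\x=(x_1,\dots,x_n)$ has $n$ \emph{tokens} and $nd$ real \emph{entries}. The setting of \cite{LLS} is $d=1$.
\item The norm $|\cdot|$ is the largest absolute value of an entry, and $\|\cdot\|_K$ is its supremum over $K$.
\item Unless $L^p$ is mentioned, closure and density refer to uniform convergence on compact sets.
\item For $u:\R^d\to\R^d$, the \emph{tokenwise} mapping $u^\otimes$ is $\x\mapsto(u(x_1),\dots,u(x_n))$.
\end{enumerate}

\subsection{Dynamical Hypothesis Spaces}

A vector field $\f$ on $\X$ is \emph{regular} if it is locally Lipschitz and its flow map $\flow(\f,t)$ is defined on $\X$ for all $t\in\R$. Lipschitz fields are regular. So is softmax attention, which is smooth and has linear growth.

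\begin{definition}[Attainable set and hypothesis spaces]
A \emph{control family} is a nonempty set $\Fcal$ of regular fields with $\Fcal=-\Fcal$. Its \emph{attainable set} $\AF$ is the group generated by their flow maps. For a terminal family $\Gcal$ of functions on $\X$, put
\[
\Hode(\Fcal,\Gcal)=\{\g\circ\bphi:\g\in\Gcal,\ \bphi\in\AF\},\qquad
\RF=\{\lambda(\bphi-\id):\lambda>0,\ \bphi\in\AF\}.
\]
\end{definition}

Thus $\RF$ is obtained by adding one skip connection from the input and rescaling the output. The closure $\Abar$ is closed under composition, since composition is continuous for our topology.

\begin{definition}[Zooming property]
A control family has the \emph{zooming property} if $\flow(u^\otimes,t)\in\Abar$ for all $u\in C_c^\infty(\R^d;\R^d)$ and $t\in\R$.
\end{definition}

This is a version of the coordinate zooming property of \cite{LLS}.

\begin{remark}\label{rmk:zoom}
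If $\sigma$ is continuous and not a polynomial, the functions $\sigma(w\cdot x+b)$ span a dense subspace of $C(\R^d)$ \cite{Leshno}. By Lemma~\ref{lem:cone} below, the zooming property therefore holds whenever the closed span of $\Fcal$ contains the tokenwise neurons $x_i\mapsto a\sigma(w\cdot x_i+b)$, with $a,w\in\R^d$ and $b\in\R$.
\end{remark}

\subsection{Group Theory Notation}

\paragraph{Actions.} Let $\sS$ be the symmetric group on $\{1,\dots,n\}$, acting by $[\fg\x]_{\fg(i)}=x_i$. We fix a subgroup $\sG\le\sS$. The words invariant, equivariant and orbit refer to $\sG$. Flow maps of equivariant fields are equivariant.

\paragraph{Cells.} Two tuples in $(\R^d)^N$ lie in the same \emph{cell} if their members satisfy the same equalities and, when $d=1$, the same inequalities. There are finitely many cells. The closure of each is a polyhedral cone, which is a linear subspace if $d\ge2$.

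\paragraph{Cross sections.} Let $d=1$, and let $\Omega$ be the set of points in \emph{general position}, meaning that their coordinates are distinct. Its $n!$ components are the \emph{cross sections}. Two of them are \emph{adjacent} if their orderings differ by the exchange of two consecutive coordinates $x_i,x_j$. Their \emph{wall} consists of the common boundary points at which $x_i=x_j$ is the only tie. They are \emph{linked} if $[\f(\z)]_i\ne[\f(\z)]_j$ for some $\z$ on the wall and some $\f\in\Fcal$.

For $\x\in\Omega$, let $U(\x)$ be the union of the cross sections reached from that of $\x$ by chains of zero or more links. An equivariant family is \emph{transversally transitive} if $\sG\,U(\x)=\Omega$ for all $\x\in\Omega$.

\subsection{Universal Approximation in \texorpdfstring{$L^p$}{Lp}}

\begin{definition}[$L^p$ universality]\label{def:lp}
Let $d=1$ and $1\le p<\infty$. An equivariant control family is \emph{$L^p$ universal} if the following holds for every $m$ and every compact $K\subset\R^n$. Whenever $\bm F:\R^n\to\R^m$ is continuous and invariant, $\g:\R^n\to\R^m$ is Lipschitz and invariant, and $\bm F(K)\subset\g(\R^n)$, the function $\bm F$ lies in the $L^p(K)$ closure of $\Hode(\Fcal,\{\g\})$.
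\end{definition}

We recall the main theorem of \cite{LLS} for comparison only. We follow the arXiv version, and state conditions 4 and 5 in the form in which its proofs use them.

\begin{theorem}[Li, Lin and Shen]\label{thm:old}
Let $d=1$ and let $\sG$ be transitive. A family $\Fcal$ of equivariant Lipschitz fields is $L^p$ universal if the following conditions hold.
\begin{enumerate}
\item If $\f\in\Fcal$ and $a,b,c\in\R$, then $a\f(b\,\cdot+c\bm1)\in\Fcal$.
\item The closed convex hull of $\Fcal$ contains $h^\otimes$ for a Lipschitz function $h$ whose zero set is a nondegenerate compact interval.
\item It also contains $\tau\bm1$ for a symmetric invariant well function $\tau$ in the sense of \cite{LLS}.
\item (Perturbation property.) Suppose that $\x,\y$ lie in different orbits, share a coordinate value, and are not both outside $\Omega$. Then there are $i,j$, a field $\f\in\Fcal$ and a continuous increasing $u$ with $x_i=y_j$ and $[\f(u^\otimes\x)]_i\ne[\f(u^\otimes\y)]_j$.
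\item $\Fcal$ is transversally transitive.
\end{enumerate}
\end{theorem}

\section{Main Results}\label{sec:main}

\subsection{The Closure of the Attainable Set}

No group is involved in this subsection.

\begin{definition}[Indistinguishable tokens]
Write $(\x,i)\sim(\y,j)$ if $[\bphi(\x)]_i=[\bphi(\y)]_j$ for every $\bphi\in\AF$. A continuous mapping $\bv:\X\to\X$ is \emph{compatible} if $(\x,i)\sim(\y,j)$ implies $[\bv(\x)]_i=[\bv(\y)]_j$.
\end{definition}

The compatible mappings form a closed linear space containing $\Abar$. Hence compatibility is necessary for approximation. It is also sufficient.

\begin{theorem}\label{thm:closure}
Let $\Fcal$ have the zooming property.
\begin{enumerate}
\item The closure of $\RF$ is the space of all compatible mappings.
\item A regular field $\bv$ satisfies $\flow(\bv,t)\in\Abar$ for all $t\in\R$ if and only if it is compatible.
\end{enumerate}
\end{theorem}

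The relation $\sim$ involves only two inputs at a time, and it can be read from $\Fcal$ without solving any differential equation. Call a closed union of cells $Z\subset\X\times\X=(\R^d)^{2n}$ a \emph{trap} if, for each $(\x,\y)\in Z$ and $\f\in\Fcal$,
\begin{equation}\label{eq:trap}
\big(\x+\eps\f(\x),\ \y+\eps\f(\y)\big)\in Z\quad\text{for all sufficiently small }\eps>0.
\end{equation}

\begin{proposition}[A finite test]\label{prop:trap}
Let $\Fcal$ have the zooming property. Then
\[
Z_{ij}=\{(\x,\y):(\x,i)\sim(\y,j)\}
\]
is the largest trap contained in $\{x_i=y_j\}$. Moreover, $Z_{ij}$ satisfies \eqref{eq:trap} for every compatible $\f$.
\end{proposition}

By Theorem~\ref{thm:closure}, $\Abar$ is the closure of the group generated by the flows of all regular compatible fields, so it depends only on $\sim$. Consequently, for given $n$ and $d$, families with the zooming property produce only finitely many different closures $\Abar$.

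\subsection{Universal Approximation under Symmetry}

For an equivariant family we always have $(\x,i)\sim(\fg\x,\fg(i))$ for $\fg\in\sG$. We consider three converses, in increasing order of strength.
\begin{itemize}
\item[(S1)] ($d=1$.) If $(\x,i)\sim(\y,j)$ and $\x,\y\in\Omega$, then $\y\in\sG\x$.
\item[(S2)] If $(\x,i)\sim(\y,j)$, then $\y\in\sG\x$.
\item[(S3)] If $(\x,i)\sim(\y,j)$, then $(\y,j)=(\fg\x,\fg(i))$ for some $\fg\in\sG$.
\end{itemize}

\subsubsection{Exact Conditions for Approximation: The Uniform Case}

A \emph{pooling} is a continuous invariant function $\g:\X\to\R^d$ with $\g(a,\dots,a)=a$ for all $a\in\R^d$. Examples are the mean and the channelwise maximum.

\begin{theorem}\label{thm:uniform}
Let $\sG\le\sS$ be arbitrary and let $\Fcal$ be an equivariant control family.
\begin{enumerate}
\item $\Abar$ contains the flow maps of all equivariant Lipschitz fields if and only if $\Fcal$ has the zooming property and satisfies \textup{(S3)}.
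\item In that case $\RF$ is dense in the continuous equivariant mappings. Also, $\Abar$ contains every smooth equivariant diffeomorphism $\bpsi$ of $\X$ for which $D\bpsi(\bm0)$ lies in the identity component of the group of invertible equivariant linear maps.
\item Let $\Fcal$ have the zooming property. Then $\g\circ\RF$ is dense in the continuous invariant functions $\X\to\R^d$, for every pooling $\g$, if and only if \textup{(S2)} holds.
\end{enumerate}
\end{theorem}

\begin{remark}
For mean pooling, the approximants in part 3 have the form $\lambda\g\circ\bphi-\lambda\g$. The second term cannot be dropped. Indeed, let $d=1$ and let $\sG$ be transitive. Every $\bphi\in\AF$ restricts to an increasing map of the line $\R\bm1$. Thus $\lambda\g\circ\bphi$ is monotone on that line, and its uniform distance from the invariant function $|\x|$ on $[-1,1]^n$ is at least $1/2$.
\end{remark}

\subsubsection{Exact Conditions for Approximation: The \texorpdfstring{$L^p$}{Lp} Case}

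\begin{theorem}\label{thm:lp}
Let $d=1$ and $1\le p<\infty$, let $\sG\le\sS$ be arbitrary, and let $\Fcal$ be an equivariant control family with the zooming property. Then $\Fcal$ is $L^p$ universal if and only if it satisfies \textup{(S1)} and is transversally transitive. If only $\sS$ invariant terminal functions $\g$ are considered in Definition~\ref{def:lp}, then \textup{(S1)} alone is necessary and sufficient.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:lp} contains Theorem~\ref{thm:old}. Conditions 1 and 2 give the zooming property by Remark~\ref{rmk:zoom}. Condition 4 gives (S1), as follows. If (S1) fails, choose $(\x,\y)\in Z_{kl}\cap(\Omega\times\Omega)$, with $\x,\y$ in different orbits and with as few coincidences $x_i=y_j$ as possible. Take $u$ and $\f$ from condition 4. After a small perturbation $u$ is strictly increasing, so $(u^\otimes\x,u^\otimes\y)$ lies in the cell of $(\x,\y)$. The step \eqref{eq:trap} from this pair removes a coincidence and creates none, a contradiction. Neither condition 3 nor the transitivity of $\sG$ is needed.
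\end{remark}

Our separation conditions are related to the token distinguishability of \cite{CLSL} and the entry-wise separation of \cite{Pacini}. The former is a sufficient condition in $L^p$ for $d\ge2$. The latter is used with arbitrarily many channels, where features can be stored side by side and then combined. Here no storage is available, and the span of $\Fcal$ may be far from dense in the compatible fields.

\subsection{Temporal Discretization}

The Euler scheme for a regular field converges uniformly on compact sets. Hence all our positive results remain true when $\AF$ is replaced by the finite compositions of residual layers $\id+t\f$, with $\f\in\Fcal$ and $t>0$. The necessity statements are claimed only for flows. We give no bounds on the depth.

\subsection{Applications}

Let $d=1$, let $\sigma:\R\to\R$ be Lipschitz and not affine, and let $\Wcal$ be a linear space of $n\times n$ matrices containing the identity. Consider the one-channel family
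\[
\Fcal_\Wcal=\{\x\mapsto a\sigma(W\x+b\bm1):a,b\in\R,\ W\in\Wcal\}.
\]
It has the zooming property by Remark~\ref{rmk:zoom}. A partition of $\{1,\dots,2n\}$ is \emph{balanced} if the space $\Delta\subset\R^{2n}$ of vectors that are constant on its blocks is invariant under $W\oplus W$ for all $W\in\Wcal$. This notion is familiar from coupled cell networks \cite{GST} and from color refinement of graphs.

\begin{proposition}\label{prop:linear}
For $\Fcal_\Wcal$, we have $(\x,i)\sim(\y,j)$ if and only if some balanced partition with $(\x,\y)\in\Delta$ has $i$ and $n+j$ in the same block.
\end{proposition}

\subsubsection{Shift Invariant Architectures}

Let $\sG$ be the translation group of a periodic grid $\Z_{n_1}\times\dots\times\Z_{n_k}$. An equivariant linear map is a convolution, and it has a Fourier multiplier at each character of $\sG$.

\begin{corollary}\label{cor:shift}
Let $\Wcal$ be a space of convolutions containing the identity and the unit shift along each axis, and let $\Fcal=\Fcal_\Wcal$. Then \textup{(S3)} holds. A smooth equivariant diffeomorphism $\bpsi$ belongs to $\Abar$ if and only if the multiplier of $D\bpsi(\bm0)$ is positive at every real character.
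\end{corollary}

Thus one channel, kernels of size two and one skip connection suffice for the uniform approximation of every continuous shift invariant function or shift equivariant mapping. The corresponding result of \cite{LLSconv} is in $L^p$. The uniform result of \cite{CT} uses zero padding, which breaks the symmetry.

\subsubsection{Full Permutation Invariant Architectures}

Let $\sG=\sS$, let $d$ be arbitrary, and write $\bar x$ for the mean token. Equivariant linear maps have the form $x_i\mapsto A(x_i-\bar x)+B\bar x$, with $d\times d$ matrices $A,B$.

\begin{corollary}\label{cor:sets}
Let $\Fcal$ be equivariant and have the zooming property, and let its closed span contain $\x\mapsto(\bar x,\dots,\bar x)$. Then \textup{(S3)} holds. A smooth equivariant diffeomorphism $\bpsi$ belongs to $\Abar$ if and only if the matrices $A,B$ of $D\bpsi(\bm0)$ have positive determinants.
\end{corollary}

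This covers the residual DeepSets families of \cite{LLS}. It also covers transformers without normalization layers, since attention with zero queries computes the mean.

\subsubsection{Product Permutation and Graph Architectures}

\begin{corollary}\label{cor:other}
\begin{enumerate}
\item Let $\sG$ consist of the row and column permutations of $n_1\times n_2$ arrays, with $n_1,n_2\ge4$. Let $\Wcal$ be spanned by the identity and the row-sum and column-sum operators. Then $\Fcal_\Wcal$ violates \textup{(S2)}.
\item Let $\Wcal$ be spanned by the identity and the adjacency matrix of a connected simple graph, and let $\sG$ be the automorphism group of the graph. Then $\Fcal_\Wcal$ is $L^p$ universal.
\end{enumerate}
\end{corollary}

Part 1 shows that the $L^p$ result of \cite{LLS} for this architecture has no uniform counterpart. Part 2 includes non-transitive groups, to which Theorem~\ref{thm:old} does not apply.

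\section{Technical Details}\label{sec:proofs}

\subsection{Proof Outline}

Given a compatible $\bv$, we must realize $\id+t\bv$ with an error that is small compared with $t$. We contract most of the space towards a finite grid, and encode the grid so that distinguishable tokens take different values. A tokenwise field then assigns the velocities, and we undo the encoding and the contraction. Contracting and separating are the usual steps of the $L^p$ theory \cite{Yun,LLS,CLSL}. Two further ingredients give a uniform estimate.

First, undoing the encoding must not distort the velocities. We show that the encoder can be chosen almost a translation near each grid point. This uses only the finiteness of the set of cells, so no Lie brackets are needed.

Second, the velocity is wrong in thin slabs between the grid points. We keep the grid and the encoder fixed, and average over many positions of the slabs. The use of several systems of gaps, of which each point meets only a few, goes back to Kolmogorov \cite{Kol}; see also \cite{LSYZ}.

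\subsection{Approximation Framework}

Let $\Tcal$ be the set of continuous fields $\bv$ with the following property. For every compact $K$ and every $\eps>0$, and for all sufficiently small $t>0$, there is $\bphi\in\AF$ with
\[
\|\bphi-\id-t\bv\|_K\le\eps t .
\]
Allowing $\bphi\in\Abar$ gives the same set. The next two lemmas are standard, and are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item $\Tcal$ is a closed convex cone. It contains every regular field whose flow maps lie in $\Abar$, and hence the closed span of $\Fcal$.
\item Let $\bv_t\in\Tcal$, $0\le t\le1$, be jointly continuous in $(t,\x)$ and locally Lipschitz in $\x$, uniformly in $t$. If all solutions of $\dot\z=\bv_t(\z)$ starting at time $0$ exist on $[0,1]$, then the time-one map lies in $\Abar$.
\item Under the zooming property, $\Abar$ contains every increasing homeomorphism of $\R$, applied to each entry.
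\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cell}
Let $(z_a)$ and $(z_a')$ lie in the same cell of $(\R^d)^N$. There is a finite composition $w$ of flow maps of fields in $C_c^\infty(\R^d;\R^d)$ such that, for each $a$, $w(z_a)=z_a'$ and $w$ is a translation near $z_a$.
\end{lemma}

\subsection{Results on Attainable Sets}

In this subsection $\Fcal$ has the zooming property. Let $\Bcal\subset\Abar$ be the group generated by $\AF$ and the flows of the fields $u^\otimes$ with $u\in C_c^\infty$. Its elements are Lipschitz on bounded sets. Since $\Abar$ is closed under composition,
\begin{equation}\label{eq:preserve}
(\x,i)\sim(\y,j)\quad\Longrightarrow\quad(\bpsi(\x),i)\sim(\bpsi(\y),j)\qquad\text{for all }\bpsi\in\Abar.
\end{equation}
For $\bpsi\in\Bcal$ the converse holds as well. We state two lemmas, deduce Theorem~\ref{thm:closure}, and then prove the lemmas.

\begin{lemma}[Straightening Lemma]\label{lem:straight}
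Let $S\subset\X$ be finite, $\bphi\in\Bcal$ and $\eta>0$. There is $\bpsi\in\Bcal$ such that $\bpsi=\bphi$ on $S$, and $\bpsi^{-1}-\id$ is $\eta$-Lipschitz on a neighborhood of each point of $\bpsi(S)$.
\end{lemma}

\begin{lemma}[Encoding Lemma]\label{lem:encode}
Let $S\subset\X$ be finite. There is $\bphi\in\Bcal$ such that, for all $\x,\y\in S$ and all $i,j$, we have $[\bphi(\x)]_i=[\bphi(\y)]_j$ if and only if $(\x,i)\sim(\y,j)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
We have $\Tcal\subset\overline{\RF}$, and every element of $\overline{\RF}$ is compatible. By Lemma~\ref{lem:cone}, both parts follow once we show that every compatible $\bv$ lies in $\Tcal$.

Fix $\eps>0$ and $K=[-R,R]^{nd}$. Put $K'=[-R-2,R+2]^{nd}$ and $V=\|\bv\|_{K'}$. Choose $\delta\in(0,1)$ such that $|\bv(\x)-\bv(\y)|\le\eps$ whenever $\x,\y\in K'$ and $|\x-\y|\le\delta$. Let $S=K'\cap(\delta\Z)^{nd}$.

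\paragraph{Step 1: The correct velocity near the grid.}
Take $\eta>0$ with $\eta V\le\eps$. By Lemmas~\ref{lem:encode} and \ref{lem:straight}, there is $\bpsi\in\Bcal$ which has the property of Lemma~\ref{lem:encode}, and for which $\bpsi^{-1}-\id$ is $\eta$-Lipschitz near each point of $\bpsi(S)$. Since $\bv$ is compatible, the assignment
\[
[\bpsi(\p)]_i\longmapsto[\bv(\p)]_i,\qquad\p\in S,\quad1\le i\le n,
\]
is well defined. Extend it to $u\in C_c^\infty(\R^d;\R^d)$, constant near each of these finitely many points, and set
\[
\bm\chi_s=\bpsi^{-1}\circ\flow(u^\otimes,s)\circ\bpsi\in\Bcal.
\]
For $\y$ near $\p\in S$ and small $s$, we have $\bm\chi_s(\y)=\bpsi^{-1}(\bpsi(\y)+s\bv(\p))$. Also, $u$ is bounded and $\bpsi^{-1}$ is Lipschitz on bounded sets. Hence there are $r,s_0,C>0$ such that, for $0\le s\le s_0$,
\begin{align}
|\bm\chi_s(\y)-\y-s\bv(\p)|&\le\eps s&&\text{if }\p\in S\text{ and }|\y-\p|\le r,\label{eq:near}\\
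|\bm\chi_s(\y)-\y|&\le Cs&&\text{if }\y\in K'.\label{eq:far}
\end{align}
These constants are now fixed.

\paragraph{Step 2: The correct velocity outside thin slabs.}
Choose an integer $M$ with $nd(C+V)\le\eps M$, and $\lambda\in(0,1)$ with $\lambda\delta\le r$. Take disjoint nondegenerate closed intervals $I_1,\dots,I_M\subset(0,\delta)$, and put $J_k=I_k+\delta\Z$. Each component of $\R\setminus J_k$ contains exactly one point $a\in\delta\Z$. On that component define
\[
c_k(\xi)=a+\lambda(\xi-a),
\]
and interpolate affinely across the components of $J_k$. The slope there is $\lambda+(1-\lambda)\delta/|I_k|\ge\lambda$. Thus $c_k$ is an increasing homeomorphism whose inverse is $\lambda^{-1}$-Lipschitz. It fixes $\delta\Z$, so it moves points by at most $\delta$.

Let $\bm c_k$ apply $c_k$ to each entry. By Lemma~\ref{lem:cone},
\[
\bm\zeta_{k,s}=\bm c_k^{-1}\circ\bm\chi_{\lambda s}\circ\bm c_k\in\Abar.
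\]
Let $|\y|\le R+1$ and $0\le s\le s_0$. Then $\bm c_k(\y)\in K'$, and \eqref{eq:far} gives
\begin{equation}\label{eq:speed}
|\bm\zeta_{k,s}(\y)-\y|\le Cs.
\end{equation}
Call a component of $(\R\setminus J_k)^{nd}$ a \emph{$k$-box}. Suppose in addition that $\y$ and $\bm\zeta_{k,s}(\y)$ lie in the same $k$-box, and let $\p$ be its grid point. Then $\p\in S$ and $|\bm c_k(\y)-\p|\le\lambda\delta\le r$. On this box $\bm c_k$ is affine with slope $\lambda$, so
\[
\lambda\big(\bm\zeta_{k,s}(\y)-\y\big)=\bm\chi_{\lambda s}(\bm c_k(\y))-\bm c_k(\y).
\]
By \eqref{eq:near},
\begin{equation}\label{eq:good}
|\bm\zeta_{k,s}(\y)-\y-s\bv(\p)|\le\eps s.
\end{equation}

\paragraph{Step 3: Averaging over the slabs.}
Choose $\rho\in(0,1)$ such that the sets $J_k$ are at mutual distance greater than $2\rho$. Let $0<t\le s_0$ with $Ct<\rho$. Put $s=t/M$ and
\[
\bphi=\bm\zeta_{M,s}\circ\dots\circ\bm\zeta_{1,s}\in\Abar.
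\]
Fix $\x\in K$, and let $\y^0=\x$ and $\y^k=\bm\zeta_{k,s}(\y^{k-1})$. By \eqref{eq:speed} and induction, $|\y^k-\x|\le kCs<\rho$.

Call $k$ \emph{bad} if some entry of $\x$ is at distance less than $\rho$ from $J_k$. Each entry accounts for at most one bad index, so there are at most $nd$ of them. If $k$ is not bad, then $\x$, $\y^{k-1}$ and $\y^k$ lie in one $k$-box, whose grid point is within $\delta$ of $\x$. Therefore \eqref{eq:speed} and \eqref{eq:good} give
\[
|\y^k-\y^{k-1}-s\bv(\x)|\le
\begin{cases}(C+V)s&\text{if $k$ is bad},\\ 2\eps s&\text{otherwise}.\end{cases}
\]
Summing over $k$, we obtain
\[
|\bphi(\x)-\x-t\bv(\x)|\le2\eps t+\frac{nd(C+V)}{M}\,t\le3\eps t.
\]
This holds for all $\x\in K$ and all small $t$. Hence $\bv\in\Tcal$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:straight}: Straightening Lemma}

\begin{proof}
Let $m=|S|$, and let $\Bcal$ act diagonally on $\X^m=(\R^d)^{nm}$. For $P,P'\in\X^m$, write $P\approx P'$ if for every $\eta>0$ there is $\bpsi\in\Bcal$ such that $\bpsi(P)=P'$ and $\bpsi-\id$ is $\eta$-Lipschitz near each of the $m$ points of $P$.

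This is an equivalence relation. Indeed, composing two such maps gives the constant $2\eta+\eta^2$, and inverting one gives the constant $\eta/(1-\eta)$ when $\eta<1$. By Lemma~\ref{lem:cell}, tuples in the same cell are equivalent. It suffices to show that $\bphi(P)\approx P$ for each generator $\bphi$ of $\Bcal$.

Let $\f$ be one of the fields whose flows generate $\Bcal$, and put $P(s)=\flow(\f,s)(P)$. We claim that the class of $P(s)$ is locally constant in $s$, and hence constant. If not, there is a sequence $s_k\to s_*$ with $P(s_k)\not\approx P(s_*)$. There are finitely many cells, so after passing to a subsequence all $P(s_k)$ lie in the cell of $P(s_1)$. Lemma~\ref{lem:cell} gives $w_k^\otimes\in\Bcal$ which carries $P(s_k)$ to $P(s_1)$ and is a translation near each point of $P(s_k)$. The map
\[
\bpsi_k=w_k^\otimes\circ\flow(\f,s_k-s_*)
\]
carries $P(s_*)$ to $P(s_1)$. Let $L$ be a Lipschitz constant of $\f$ on a ball whose interior contains the points of $P(s_*)$. By Gr\"onwall's inequality, for large $k$ the map $\bpsi_k-\id$ has Lipschitz constant at most $e^{L|s_k-s_*|}-1$ near each of these points. This tends to zero, so $P(s_*)\approx P(s_1)$, a contradiction.
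\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:encode}: Encoding Lemma}

\begin{proof}
As in the perturbation lemma of \cite{LLS}, choose $\bphi\in\Bcal$ to minimize the number of equalities $[\bphi(\x)]_i=[\bphi(\y)]_j$ with $\x,\y\in S$. By \eqref{eq:preserve} and its converse, we may replace $S$ by $\bphi(S)$ and assume that $\bphi=\id$.

Suppose that $x_i=y_j$ but $(\x,i)\not\sim(\y,j)$. By Lemma~\ref{lem:straight}, there is $\bpsi\in\Bcal$ such that $[\bpsi(\x)]_i\ne[\bpsi(\y)]_j$ and $\bpsi^{-1}-\id$ is $\frac14$-Lipschitz near $\bpsi(\x)$ and near $\bpsi(\y)$. Choose $u\in C_c^\infty$ with $|u|\le1$, equal to a unit vector $e$ near $[\bpsi(\x)]_i$ and to $0$ near $[\bpsi(\y)]_j$. For small $t>0$, the map $\bm\chi_t=\bpsi^{-1}\circ\flow(u^\otimes,t)\circ\bpsi$ satisfies
\[
|[\bm\chi_t(\x)]_i-x_i-te|\le t/4,\qquad|[\bm\chi_t(\y)]_j-y_j|\le t/4.
\]
So it destroys the equality $x_i=y_j$. Since $\bm\chi_t\to\id$, it creates no new equality for small $t$. This contradicts minimality. The other implication holds because $\bphi$ is compatible.
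\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:trap}}

\begin{proof}
The set $Z_{ij}$ is closed and contained in $\{x_i=y_j\}$. It is a union of cells by \eqref{eq:preserve} and Lemma~\ref{lem:cell}. Hence it is a finite union of closed polyhedra, and near any of its points $P=(\x,\y)$ it coincides with $P+\Gamma$ for a closed cone $\Gamma$.

Let $\f$ be compatible, and write $\hat\f(\x,\y)=(\f(\x),\f(\y))$. Since $\f\in\Tcal$, \eqref{eq:preserve} shows that $P+t\hat\f(P)$ is at distance $o(t)$ from $Z_{ij}$ as $t\downarrow0$. Thus $\hat\f(P)\in\Gamma$, which is \eqref{eq:trap}. Fields in $\Fcal$ are compatible, so $Z_{ij}$ is a trap.

For maximality we use Nagumo's classical invariance argument. Let $Z$ be a trap and $\f\in\Fcal$. Let $P(t)$, $0\le t\le T$, be a trajectory of $\hat\f$ starting in $Z$, and put $D(t)=\operatorname{dist}(P(t),Z)$. If $Q\in Z$ is nearest to $P(t)$, then \eqref{eq:trap} gives, as $h\downarrow0$,
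\[
D(t+h)\le|P(t+h)-Q-h\hat\f(Q)|\le(1+Lh)D(t)+o(h).
\]
Here $L$ is a Lipschitz constant of $\hat\f$ on a sufficiently large ball. Since $D$ is continuous and $D(0)=0$, it follows that $D\equiv0$. So $Z$ is invariant under $\AF$, and $Z\subset\{x_i=y_j\}$ implies $Z\subset Z_{ij}$.
\end{proof}

\subsection{Uniform Approximation under Symmetry}

For the necessity statements we use the Lipschitz, $\sS$ invariant pooling
\[
g_*(\z)=\max\{0,\min_kz_k\}+\min\{0,\max_kz_k\},\qquad\z\in\R^n.
\]
It is positive only if all coordinates are positive, and negative only if all are negative. Therefore
\begin{equation}\label{eq:test}
z_i=z_j'\quad\Longrightarrow\quad\max\{|g_*(\z)-1|,\ |g_*(\z')+1|\}\ge1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
\emph{Part 1.} Under (S3), every continuous equivariant field is compatible, so sufficiency follows from Theorem~\ref{thm:closure}.

Conversely, suppose that $\Abar$ contains all equivariant Lipschitz flows. Tokenwise fields are equivariant, so the zooming property holds. By Theorem~\ref{thm:closure}, all equivariant Lipschitz fields are compatible. Suppose that $(\y,j)\ne(\fg\x,\fg(i))$ for all $\fg\in\sG$. Fix $0\ne e\in\R^d$ and define
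\[
[\bv(\z)]_k=e\sum_{\fg\in\sG:\ \fg(i)=k}\max\{0,\ r-|\z-\fg\x|\}.
\]
This field is equivariant and Lipschitz. For small $r>0$ we have $[\bv(\x)]_i\ne0=[\bv(\y)]_j$. Hence $(\x,i)\not\sim(\y,j)$.

\emph{Part 2.} The density of $\RF$ follows from Theorem~\ref{thm:closure}. For the diffeomorphism, use the classical isotopy
\[
\bpsi_t(\x)=\int_0^1D\bpsi(st\x)\,\x\,ds,
\]
which equals $(\bpsi(t\x)-\bpsi(\bm0))/t$ for $t\ne0$. It is a smooth family of equivariant diffeomorphisms. Its generator $(\partial_t\bpsi_t)\circ\bpsi_t^{-1}$ is smooth and equivariant, so it lies in $\Tcal$ for each $t$. Lemma~\ref{lem:cone} gives $\bpsi_1\circ\bpsi_0^{-1}\in\Abar$. The map $\bpsi_0=D\bpsi(\bm0)$ is a product of exponentials of equivariant linear maps. Translation by $\bpsi(\bm0)$ is a flow map of a constant equivariant field. Both lie in $\Abar$, and hence so does $\bpsi$.

\emph{Part 3.} Assume (S2), and let $\bm F$ be continuous and invariant. Then $\bv=(\bm F,\dots,\bm F)$ is compatible, so it lies in $\overline{\RF}$, and $\g\circ\bv=\bm F$.

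If (S2) fails, take $(\x,i)\sim(\y,j)$ with $\x,\y$ in different orbits. Choose a continuous invariant $\bm F$ whose first component is $1$ at $\x$ and $-1$ at $\y$, and let $\g$ apply $g_*$ in each channel. Elements of $\RF$ are compatible, so by \eqref{eq:test} the error on $\{\x,\y\}$ is at least $1$.
\end{proof}

\subsection{Approximation in \texorpdfstring{$L^p$}{Lp}}

Here $d=1$, and $\Fcal$ is equivariant and has the zooming property. We first treat a single terminal function.

\begin{proposition}\label{prop:lp}
Assume \textup{(S1)}. Let $\bm F,\g:\R^n\to\R^m$ be continuous and invariant, and let $K$ be compact. If $\bm F(\x)\in\overline{\g(U(\x))}$ for every $\x\in K\cap\Omega$, then $\bm F$ lies in the $L^p(K)$ closure of $\Hode(\Fcal,\{\g\})$.
\end{proposition}

\begin{proof}
Since $U(\fg\x)=\fg U(\x)$, we may assume that $K$ is invariant. Let $\Bcal'$ be the group generated by the flows of all regular compatible fields. By Theorem~\ref{thm:closure}, $\Bcal\subset\Bcal'\subset\Abar$. As $\g$ is continuous, it suffices to approximate $\bm F$ by elements of $\g\circ\Bcal'$.

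\paragraph{Step 1: Continuous equivariant fields vanishing outside $\Omega$ are compatible.}
Let $(\x,i)\sim(\y,j)$. There is nothing to check if both points are outside $\Omega$, so let $\x\in\Omega$. If $\y\notin\Omega$, then some $x_k$ is not a coordinate of $\y$. Changing $x_k$ slightly gives $\x'\in\Omega$ with $(\x',\y)$ in the cell of $(\x,\y)$. Then $(\x',i)\sim(\y,j)\sim(\x,i)$. This contradicts (S1), because $\x$ and $\x'$ have different coordinate sums. Thus $\y\in\Omega$, and $\y=\fg\x$ for some $\fg\in\sG$. Finally, $y_j=x_i=y_{\fg(i)}$ forces $j=\fg(i)$, which proves the claim.

In particular, a smooth field with compact support in a cross section can be extended by equivariance, and the flow of the extension lies in $\Bcal'$. We call such flow maps \emph{local moves}.

\paragraph{Step 2: Point matching.}
Let $\x^1,\dots,\x^M,\y^1,\dots,\y^M\in\Omega$ lie in $2M$ different orbits, with $\y^k\in U(\x^k)$. We claim that some $\bm\Theta\in\Bcal'$ sends each $\x^k$ to $\y^k$. It is enough to move one $\x^k$ to $\y^k$ while fixing the other $2M-2$ points.

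By Lemma~\ref{lem:cell}, any two points of a cross section lie in the same $\Bcal$-orbit. If two cross sections are linked, a trajectory of some $\f\in\Fcal$ passes from one to the other. Hence $\x^k$ is joined to $\y^k$ by a path $\Lambda$ made of trajectory arcs of regular compatible fields $\f_1,\dots,\f_q$. The compact set $\sG\Lambda$ has measure zero, since $n\ge2$. Therefore a composition $\bm\alpha$ of local moves fixes $\x^k$ and $\y^k$ and takes the other points into $\Omega\setminus\sG\Lambda$.

Choose a smooth invariant function $\beta:\R^n\to[0,1]$ with compact support in $\Omega\setminus\sG\Lambda$, equal to $1$ at the displaced points. The fields $(1-\beta)\f_l$ are compatible by Step 1. They are regular, because they follow the trajectories of $\f_l$ at no greater speed. Running them along $\Lambda$ gives $\bm\theta\in\Bcal'$ which sends $\x^k$ to $\y^k$ and fixes the displaced points. Then $\bm\alpha^{-1}\circ\bm\theta\circ\bm\alpha$ is the required map.

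\paragraph{Step 3: Contraction.}
This step follows \cite{LLS19,LLS}. Fix $\eps>0$. Intersect the open cubes of a grid $\delta\Z^n$ with the cross sections, and keep the pieces that meet $K$. These finitely many bounded convex open sets cover $K$ up to a null set, and $\sG$ permutes them freely. Let $P_1,\dots,P_M$ represent their orbits. For small $\delta$, the oscillation of $\bm F$ on each piece is at most $\eps$.

By hypothesis there are $\x^k\in P_k$ and $\y^k\in U(\x^k)$ with $|\g(\y^k)-\bm F(\x^k)|<\eps$. After a small perturbation these points lie in different orbits. Take $\bm\Theta$ from Step 2. There is a neighborhood $N_k$ of $\x^k$ on which $|\g\circ\bm\Theta-\bm F(\x^k)|<\eps$.

Choose compact convex sets $P_k'\subset P_k$ containing $\x^k$. Multiply the field $\x\mapsto\x^k-\x$ by a smooth cutoff which has compact support in $P_k$ and equals $1$ on $P_k'$. Running the corresponding local moves long enough gives $\bm\omega\in\Bcal'$ which preserves every piece and maps $P_k'$ into $N_k$. Then
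\[
|\g\circ\bm\Theta\circ\bm\omega-\bm F|\le2\eps\qquad\text{on }\bigcup_k\sG P_k'.
\]
On the rest of the pieces, the error has a bound that does not depend on the sets $P_k'$. Since $P_k\setminus P_k'$ can be given arbitrarily small measure, the proposition follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
\emph{Sufficiency.} If $\Fcal$ is transversally transitive, or if $\g$ is $\sS$ invariant, then $\g(U(\x))=\g(\Omega)$. This set is dense in $\g(\R^n)$, so Proposition~\ref{prop:lp} applies.

\emph{Necessity of \textup{(S1)}.} Let $(\x,i)\sim(\y,j)$, where $\x,\y\in\Omega$ lie in different orbits. Perturb each distinct value among the $2n$ coordinates by an independent uniform variable in $[-\tau,\tau]$. For small $\tau$, the resulting pair $(\x',\y')$ stays in the cell of $(\x,\y)$, and hence in $Z_{ij}$. The points $\x'$ and $\y'$ are uniformly distributed on cubes $K_+$ and $K_-$ of side $2\tau$, and we may assume that $\sG K_+\cap\sG K_-=\emptyset$. Take a continuous invariant $F$ equal to $\pm1$ on $K_\pm$. Applying \eqref{eq:test} to $\bphi(\x')$ and $\bphi(\y')$ and taking expectations gives
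\[
\|g_*\circ\bphi-F\|_{L^p(K_+\cup K_-)}^p\ge(2\tau)^n\qquad\text{for all }\bphi\in\AF.
\]
Since $g_*$ is $\sS$ invariant and maps onto $\R$, universality fails in both versions.

\emph{Necessity of transversal transitivity.} Fix $\x\in\Omega$ and put $U=U(\x)$. We first show that $\overline U$ is invariant under the flow of each $\f\in\Fcal$. Let $E$ be the set of points lying neither in $\Omega$ nor on a wall. It is contained in finitely many subspaces of codimension two. The trajectories that meet $E$ fill a locally Lipschitz image of $\R\times E$, which is a null set.

Let $U^\circ$ be the open set formed by $U$ and the walls with both sides in $U$. A boundary point of $U^\circ$ outside $E$ lies on a wall between unlinked cross sections. The field $\f$ is tangent to that wall. By uniqueness, a trajectory that meets the wall stays in it for a short time in both directions. So such a point cannot be a first exit point from $U^\circ$. Thus almost every trajectory starting in $U$ remains in $U^\circ$, and $\overline U$ is invariant by continuity.

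Now suppose that $\sG U\ne\Omega$. The function $g=\operatorname{dist}(\cdot,\sG\overline U)$ is Lipschitz and invariant, and its range is $[0,\infty)$. Every $g\circ\bphi$ with $\bphi\in\AF$ vanishes on $U$. Hence $F\equiv1$ cannot be approximated on a cube contained in $U$.
\end{proof}

\subsection{Verification for the Architectures}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
The space $\Delta$ of a balanced partition is mapped into itself by $\hat\f$ for every $\f\in\Fcal_\Wcal$. Hence it is invariant under the flows, which proves sufficiency.

Conversely, let $\sim$ partition the $2n$ indices that label the tokens of $\x$ and $\y$. Then $(\x,\y)\in\Delta$, and we show that this partition is balanced. By Lemma~\ref{lem:encode}, every element of $\Delta$ equals $(\bv(\x),\bv(\y))$ for a compatible field of the form $\bv=u^\otimes\circ\bphi$. Each $W\in\Wcal$ lies in the closed span of $\Fcal_\Wcal$, by the density theorem in Remark~\ref{rmk:zoom}, so it is compatible. Let $(\z,k)\sim(\z',l)$ with $\z,\z'\in\{\x,\y\}$. Proposition~\ref{prop:trap} gives
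\[
[W(\z+\eps\bv(\z))]_k=[W(\z'+\eps\bv(\z'))]_l
\]
for all small $\eps\ge0$. Hence $[W\bv(\z)]_k=[W\bv(\z')]_l$, as required.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:shift} and \ref{cor:sets}]
Let $(\x,i)\sim(\y,j)$. In the shift case, the space $\Delta$ of Proposition~\ref{prop:linear} is invariant under all shifts. Thus $x_{i+a}=y_{j+a}$ for all $a$, which is (S3). In the permutation case the averaging field is compatible. Applying it after the step \eqref{eq:trap} with $\f=u^\otimes$ gives $\sum_ku(x_k)=\sum_ku(y_k)$ for every continuous $u$. So $\x$ and $\y$ have the same tokens with the same multiplicities. Together with $x_i=y_j$, this is (S3).

The invertible convolutions form a product of one copy of $\R\setminus\{0\}$ for each real character and one copy of $\mathbb C\setminus\{0\}$ for each conjugate pair of non-real characters. The invertible $\sS$ equivariant linear maps form $GL_d(\R)\times GL_d(\R)$. In both cases the stated signs describe the identity component, so sufficiency follows from Theorem~\ref{thm:uniform}.

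For necessity, let $Y$ be the fixed space of a subgroup of $\sG$. Each element of $\AF$ restricts to a homeomorphism of $Y$ that is isotopic to the identity. The Brouwer degree is stable under uniform convergence, so $\det(D\bpsi(\bm0)|_Y)>0$. In the shift case, take $Y=\R\bm1$, and then $Y=\operatorname{span}(\bm1,\chi)$ for each nontrivial real character $\chi$; the latter is the fixed space of $\ker\chi$. In the permutation case, take $Y=\{x_1=\dots=x_n\}$ and $Y=\{x_2=\dots=x_n\}$. The determinants are $\det B$ and $\det A\det B$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:other}]
\emph{Part 1.} We use a standard pair of graphs that color refinement does not distinguish. Let the upper left $4\times4$ blocks of $\x$ and $\y$ be the biadjacency matrices of one $8$-cycle and of two $4$-cycles, and let all other entries equal $2$. These arrays lie in different orbits. Partition the positions of both arrays into the zeros, the ones, the rest of the first four rows, the rest of the first four columns, and the remaining positions. Every row and column of either block has two ones and two zeros, so this partition is balanced. By Proposition~\ref{prop:linear}, (S2) fails.

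\emph{Part 2.} Let $A$ be the adjacency matrix, and let $(\x,i)\sim(\y,j)$ with $\x,\y\in\Omega$. Each block of the partition in Proposition~\ref{prop:linear} has at most one index from each copy of the graph. Suppose that $\{k,n+l\}$ is a block and $k'$ is a neighbor of $k$. Applying $A\oplus A$ to the indicator of the block of $k'$ shows that this block is $\{k',n+l'\}$, where $l'$ is a neighbor of $l$. By connectedness, the blocks define an edge-preserving bijection $\fg$ of the vertices. It is an automorphism and $\y=\fg\x$, so (S1) holds.

Finally, consider adjacent cross sections, with wall in $\{x_i=x_j\}$, which are not linked. Since $A$ lies in the closed span of $\Fcal_\Wcal$, we have $[A\z]_i=[A\z]_j$ on the wall, and hence on the whole hyperplane. Thus $A_{ik}=A_{jk}$ for $k\ne i,j$, and the transposition $(i\ j)$ belongs to $\sG$. So adjacent cross sections are always linked or exchanged by an element of $\sG$. This gives transversal transitivity, and Theorem~\ref{thm:lp} applies.
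\end{proof}

\appendix
\section{Basic Properties of Flow Maps}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
\emph{Part 1.} Closedness and stability under nonnegative scaling follow from the definition. Let $\bv,\bm w\in\Tcal$. Take $\bphi$ within $\eps t$ of $\id+t\bv$ on $K$, and $\bpsi$ within $\eps t$ of $\id+t\bm w$ on the closed $1$-neighborhood of $K$. For small $t$, uniform continuity of $\bm w$ gives $\|\bpsi\circ\bphi-\id-t(\bv+\bm w)\|_K\le3\eps t$. Finally, a regular field satisfies $\flow(\f,t)=\id+t\f+o(t)$ uniformly on compact sets.

\emph{Part 2.} Let $K'$ be the closed $1$-neighborhood of the trajectories starting in a compact set $K$. Let $L$ be a Lipschitz constant of the fields $\bv_t$ on $K'$, and fix $\eps>0$ with $3\eps e^L<1$. On $K'$, each $\bv_t$ is within $\eps$ of one of finitely many of these fields. Hence, for small $h=1/N$, there are $\bphi_0,\dots,\bphi_{N-1}\in\AF$ with
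\[
\|\bphi_l-\id-h\bv_{lh}\|_{K'}\le2\eps h.
\]
For small $h$, one step of an exact trajectory from $K$ differs from its Euler step by at most $\eps h$. So the error $e_l$ after $l$ steps satisfies $e_0=0$ and $e_{l+1}\le(1+Lh)e_l+3\eps h$, as long as $e_l\le1$. By induction, $e_l\le3\eps e^L$ for all $l\le N$.

\emph{Part 3.} By part 1 and density, $\Tcal$ contains all continuous tokenwise fields. On a compact interval, an increasing homeomorphism is a uniform limit of smooth maps $c$ with $c'>0$ and $c-\id$ compactly supported. The isotopy $c_t=(1-t)\id+tc$ is generated by $(c-\id)\circ c_t^{-1}$. Applied to each entry, this is a tokenwise field, so part 2 applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Discard repeated points. We can join $z_a$ to $z_a'$ by continuous paths $z_a(t)$, $0\le t\le1$, that never collide. For $d=1$ use straight segments. For $d\ge2$ use the path connectedness of the space of tuples of distinct points.

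Let the mutual distances stay above $6r$, and divide $[0,1]$ into intervals $[t,t']$ on which each path moves by less than $r$. For each interval, take a field in $C_c^\infty$ which equals $z_a(t')-z_a(t)$ on the ball of radius $2r$ about $z_a(t)$, for every $a$. Its time-one map translates the ball of radius $r$ about $z_a(t)$ by this vector. The composition of these maps is the required $w$.
\end{proof}

\end{document}
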